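\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Asymptotic Validity for Sequential Ranking and Selection in the Moderate Deviation Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Dong and Zhu on ranking and selection with unknown variances. The theorem says that a sequential stopping rule errs with probability $\alpha^{1+o(1)}$ when the target error level $\alpha$ and the gap $\delta$ between two systems vanish together. We use only Markov's inequality, H\"older's inequality and optional stopping at a bounded time. The argument needs no large deviation principle, and it avoids a step of the original proof that is justified only for Gaussian samples. It applies whenever $\delta\log(1/\alpha)\to0$, and this range cannot be enlarged.
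\end{abstract}

\section{Introduction}
\label{sec:intro}

A ranking and selection (R\&S) procedure draws samples from several systems in order to identify the one with the largest mean. Its sampling effort depends on the gap $\delta$ that it must detect and on the level $\alpha$ allowed for the probability of incorrect selection (PIS). For general sample distributions, a procedure is usually justified by letting one or both of these parameters tend to zero. Dong and Zhu \cite{DZ} study three such limits.

The limit $\delta\to0$ with $\alpha$ fixed is governed by the central limit theorem. The analysis of sequential stopping in this regime goes back to \cite{Anscombe,CR}; see \cite{RSS} for selection and \cite{GW} for simulation. The limit $\alpha\to0$ with $\delta$ fixed is governed by large deviations, and it underlies the allocation rules of \cite{GJ}.

The regime introduced to R\&S in \cite{DZ} is the moderate deviation regime, in which both parameters vanish. The main result there \cite[Theorem 5]{DZ} is that a stopping rule based on the sample variances achieves $\log PIS/\log\alpha\to1$. Its proof, the only one we know of, applies the G\"artner--Ellis theorem twice and then conditions on the sample size. The conditioning relies on the independence of the sample mean and the sample variance. Among nondegenerate distributions with finite variance, only the Gaussian has that property \cite{Lukacs}.

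In this paper, we prove the theorem directly, under its original moment assumption. We clip the sample size to a narrow deterministic window. Wald's identity then gives the moment generating function of the stopped sum, however the sample size depends on the samples. Both bounds on the PIS follow from this one computation. The whole proof consists of Lemma \ref{lm:tail} and \S\ref{sec:proof}. We compare it with the original in \S\ref{sec:compare}.

The individual tools are known. The idea of localizing the sample size at a cost exponentially small in $1/\delta$ is taken from \cite{DZ}, and we carry it out with Chernoff's bound \cite{Chernoff}. The exponential identity is Wald's \cite{Wald}. Lemma \ref{lm:tail} is a statement of the classical type found in \cite{PS}. We prove it by H\"older's inequality with an exponent tending to one, as Janson and Warnke \cite[\S2.2]{JW} do for a different problem. For random sums whose number of terms is concentrated and independent of the summands, Eichelsbacher and L\"owe \cite[Theorem 3.4]{EL} also obtain moderate deviations from the moment generating function.

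\section{The Moderate Deviation Regime}
\label{sec:main}

We work in the two-system model of \cite{DZ}. The random variables $X_1$ and $X_2^0$ have a common mean $\mu_1$ and finite variances $\sigma_1^2$ and $\sigma_2^2$. We exclude the trivial case in which both are constant, so that $\sigma^2:=\sigma_1^2+\sigma_2^2>0$. Put $\xi_1=X_1-\mu_1$ and $\xi_2=X_2^0-\mu_1$. The samples from the two systems are
\[
X_{1,j}=\mu_1+\xi_{1,j}\quad\mbox{and}\quad X_{2,j}^{\delta}=\mu_1-\delta+\xi_{2,j},\qquad j\ge1,
\]
where $\delta>0$ and the $\xi_{i,j}$ are independent, with $\xi_{i,j}$ distributed as $\xi_i$. We write $\bar X_1(n)$ and $\bar X_2^\delta(n)$ for the means of the first $n$ samples. An incorrect selection occurs when system 2 ends with the strictly larger sample mean. The sample variances do not depend on $\delta$, and they are given by
\begin{equation}\label{eq:S}
S_i^2(n)=\frac{n}{n-1}\Bigg\{\frac1n\sum_{j=1}^n\xi_{i,j}^2-\bigg(\frac1n\sum_{j=1}^n\xi_{i,j}\bigg)^2\Bigg\},\qquad i=1,2.
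\end{equation}

Dong and Zhu consider sequences $(\alpha_k,\delta_k)\to(0,0)$ such that
\begin{equation}\label{eq:DZ}
\log(1/\alpha_k)\,\delta_k^{(1-2\beta)/\beta}=L
\end{equation}
for fixed $\beta\in(1/3,1/2)$ and $L>0$. We assume only that
\begin{equation}\label{eq:regime}
\alpha_k\to0\quad\mbox{and}\quad\delta_k\log(1/\alpha_k)\to0.
\end{equation}
This includes \eqref{eq:DZ}, under which $\delta_k\log(1/\alpha_k)=L\delta_k^{3-1/\beta}$. In the proofs we drop the index $k$, take $k$ large, and write $a=\log(1/\alpha)$.

The following lemma turns an estimate of exponential moments into an estimate of the PIS.

\begin{lemma}\label{lm:tail}
Let $\alpha_k\to0$, and let $Z_k$ be real random variables such that, for every fixed $\lambda\ge1$,
\begin{equation}\label{eq:mgf}
E[\exp(\lambda Z_k)]=\alpha_k^{\,2\lambda-\lambda^2+o(1)}.
\end{equation}
Then $P(Z_k>0)=\alpha_k^{1+o(1)}$.
\end{lemma}

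\begin{proof}[Proof of Lemma \ref{lm:tail}]
Write $M(\lambda)=E[e^{\lambda Z}]$. Markov's inequality gives $P(Z>0)\le M(1)=\alpha^{1+o(1)}$.

Now fix $\lambda>1$. Using $e^{\lambda Z}\le e^Z$ on $\{Z\le0\}$, and H\"older's inequality with exponent $\lambda$ on $\{Z>0\}$, we get
\[
M(\lambda)\le M(1)+M(\lambda^2)^{1/\lambda}\,P(Z>0)^{1-1/\lambda}.
\]
Since $M(1)/M(\lambda)=\alpha^{(\lambda-1)^2+o(1)}\to0$, it follows that
\[
P(Z>0)^{1-1/\lambda}\ge\frac{M(\lambda)}{2M(\lambda^2)^{1/\lambda}}=\alpha^{\lambda^3-\lambda^2+o(1)}.
\]
Thus $P(Z>0)\ge\alpha^{\lambda^3+o(1)}$, and $\lambda$ can be taken arbitrarily close to $1$.
\end{proof}

\subsection{The Known Variance Case}
\label{sec:known}

We first illustrate the lemma on the fixed-sample result \cite[Theorem 4]{DZ}. That result is not needed for the sequential theorem.

\begin{assumption}\label{ass:exp}
For some $\theta>0$, $E[\exp(\theta|\xi_i|)]<\infty$ for $i=1,2$.
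\end{assumption}

Under this assumption, Taylor's formula gives
\begin{equation}\label{eq:psi}
\psi_i(\theta):=\log E[\exp(\theta\xi_i)]=\tfrac12\sigma_i^2\theta^2+o(\theta^2)\quad\mbox{as $\theta\to0$.}
\end{equation}
Given budget proportions $p_1,p_2>0$ summing to one, let system $i$ receive
\[
\hat n_i(k)=2p_i\left(\frac{\sigma_1^2}{p_1}+\frac{\sigma_2^2}{p_2}\right)\frac{\log(1/\alpha_k)}{\delta_k^2}
\]
samples, rounded to an integer.

\begin{theorem}\label{th:known}
Under Assumption \ref{ass:exp} and \eqref{eq:regime},
\[
\lim_{k\to\infty}\frac{\log P\big(\bar X_1(\hat n_1(k))<\bar X_2^{\delta_k}(\hat n_2(k))\big)}{\log\alpha_k}=1.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:known}]
Let $Z=(2a/\delta)(\bar X_2^\delta(\hat n_2)-\bar X_1(\hat n_1))$ and $t=2\lambda a/\delta$. We have $t/\hat n_i\to0$, $t^2/\hat n_i=O(a)$ and $\sigma_1^2/\hat n_1+\sigma_2^2/\hat n_2\sim\delta^2/(2a)$. By \eqref{eq:psi},
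\[
\log E[e^{\lambda Z}]=\hat n_1\psi_1(-t/\hat n_1)+\hat n_2\psi_2(t/\hat n_2)-t\delta=(\lambda^2-2\lambda+o(1))\,a,
\]
so Lemma \ref{lm:tail} applies.
\end{proof}

\begin{remark}\label{rm:tail}
As printed, Assumption 1 of \cite{DZ} restricts only the right tails. The proof there uses the two-sided condition above, and the result is false with a right-tail condition alone (see Appendix \ref{app:proofs}). This point does not affect the sequential theorem.
\end{remark}

\subsection{The Sequential Stopping Procedure}
\label{sec:seq}

For unknown variances, we use the moment condition of \cite[Assumption 3]{DZ}.

\begin{assumption}\label{ass:sq}
For some $\theta>0$, $E[\exp(\theta\xi_i^2)]<\infty$ for $i=1,2$.
\end{assumption}

Since $|\xi_i|\le1+\xi_i^2$, both $\xi_i$ and $\xi_i^2$ then have finite moment generating functions near zero. In particular, \eqref{eq:psi} holds. The procedure samples the two systems in pairs up to the time
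\[
N_k:=\inf\left\{n\ge\delta_k^{-1}:\ 2\,\frac{S_1^2(n)+S_2^2(n)}{n}<\frac{\delta_k^2}{\log(1/\alpha_k)}\right\},
\]
which is almost surely finite by the strong law of large numbers. Our main statement is \cite[Theorem 5]{DZ}, with \eqref{eq:DZ} relaxed to \eqref{eq:regime}.

\begin{theorem}\label{th:seq}
Under Assumption \ref{ass:sq} and \eqref{eq:regime},
\[
\lim_{k\to\infty}\frac{\log P\big(\bar X_1(N_k)<\bar X_2^{\delta_k}(N_k)\big)}{\log\alpha_k}=1.
\]
\end{theorem}

\begin{remark}\label{rm:separate}
If $\sigma_1,\sigma_2>0$, the same conclusion holds for the variant in \cite[Remark 3]{DZ}. There each system $i$ is stopped separately, at the first $n\ge\delta_k^{-1}$ with $4S_i^2(n)/n<\delta_k^2/\log(1/\alpha_k)$. The few changes needed are in Appendix \ref{app:proofs}.
\end{remark}

\subsubsection{Proof of Theorem \ref{th:seq}}
\label{sec:proof}

Let
\[
m=\frac{2\sigma^2a}{\delta^2},\qquad V_n=\frac{S_1^2(n)+S_2^2(n)}{\sigma^2},\qquad D_n=\sum_{j=1}^n\big(X_{2,j}^\delta-X_{1,j}\big).
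\]
Then $N=\inf\{n\ge1/\delta:n>mV_n\}$, and we must show that $P(D_N>0)=\alpha^{1+o(1)}$.

\medskip
\noindent\emph{Step 1: clipping the sample size.}
We recall Chernoff's bound. Suppose that $U$ has mean zero and a finite moment generating function near zero, and let $\eta>0$. Then $E[e^{t(\pm U-\eta)}]<1$ for small $t>0$, because the derivative at $t=0$ is $-\eta$. By Markov's inequality, there is $c>0$ such that the average of $n$ independent copies of $U$ lies outside $(-\eta,\eta)$ with probability at most $2e^{-cn}$.

Fix $\epsilon\in(0,1)$. By \eqref{eq:S}, there is $\eta>0$ such that, for large $n$, we have $|V_n-1|<\epsilon$ whenever the sample averages of $\xi_1,\xi_2,\xi_1^2,\xi_2^2$ are all within $\eta$ of their means. Hence, for some $c=c(\epsilon)>0$ and all large $k$,
\begin{equation}\label{eq:V}
P\big(|V_n-1|\ge\epsilon\mbox{ for some }n\ge1/\delta\big)\le\sum_{n\ge1/\delta}8e^{-cn}\le\alpha^2,
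\end{equation}
where the last inequality uses $\delta a\to0$. Outside this event, $(1-\epsilon)m<mV_n<(1+\epsilon)m$ for all $n\ge1/\delta$. Since $m\ge1/\delta$, the definition of $N$ gives
\begin{equation}\label{eq:window}
P\big(N\notin[n_-,n_+]\big)\le\alpha^2,\quad\mbox{where } n_-=\lfloor(1-\epsilon)m\rfloor,\quad n_+=\lceil(1+\epsilon)m\rceil.
\end{equation}
As \eqref{eq:window} holds eventually for each fixed $\epsilon$, it also holds eventually with $\epsilon=\epsilon_k$ tending to zero sufficiently slowly. With this choice, define
\[
T=\min\{\max\{N,n_-\},n_+\}.
\]
Then $T$ is a bounded stopping time for the filtration generated by the pairs of samples, and
\begin{equation}\label{eq:T}
P(T\ne N)\le\alpha^2,\qquad |T-m|\le\epsilon_km+1=o(m)\ \mbox{ on every sample path.}
\end{equation}

\medskip
\noindent\emph{Step 2: Wald's identity.}
Fix $\lambda\ge1$, and let $\theta=\lambda\delta/\sigma^2$ and $r=\log E[e^{\theta D_1}]$. By \eqref{eq:psi},
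\[
mr=m\big(\psi_1(-\theta)+\psi_2(\theta)-\theta\delta\big)=(\lambda^2-2\lambda+o(1))\,a.
\]
The process $\exp(\theta D_n-nr)$ is a product of independent factors of mean one, and so is a martingale. Optional stopping at the bounded time $T$ gives
\[
E[\exp(\theta D_T-Tr)]=1.
\]
By \eqref{eq:T}, $|Tr-mr|$ is at most the nonrandom number $(\epsilon_km+1)|r|=o(a)$. Therefore
\[
E[\exp(\theta D_T)]=\exp(mr+o(a))=\alpha^{2\lambda-\lambda^2+o(1)}.
\]
This is \eqref{eq:mgf} for $Z=\delta D_T/\sigma^2$, so $P(D_T>0)=\alpha^{1+o(1)}$ by Lemma \ref{lm:tail}. By \eqref{eq:T}, $P(D_N>0)$ differs from $P(D_T>0)$ by at most $\alpha^2$, and hence it also equals $\alpha^{1+o(1)}$. \qed

\section{Comparison of the Two Proofs}
\label{sec:compare}

Both proofs begin by showing that $N$ is close to $m$. They differ in three respects.

i) In \cite{DZ}, the localization comes from a large deviation principle for $S_1^2(n)+S_2^2(n)$. This requires the limiting log moment generating function of a statistic that is not an i.i.d.\ average. Step 1 uses only Markov's inequality for i.i.d.\ averages.

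ii) In \cite{DZ}, the error exponent comes from the fixed-sample theorem. That theorem is derived from the G\"artner--Ellis theorem in two dimensions and a minimization of the rate function, and it is then needed uniformly over a window of sample sizes. Here no fixed-sample estimate of the PIS is used, and Lemma \ref{lm:tail} involves neither a rate function nor a change of measure.

iii) In \cite{DZ}, the passage to the random sample size is made by conditioning on it. This is where the independence of $\bar X_i(n)$ and $S_i^2(n)$ enters. A repair in the manner of Anscombe \cite{Anscombe} would keep the fixed-sample theorem and add a maximal inequality for the oscillation of $D_n$ over the window. Step 2 needs neither, because Wald's identity holds for every bounded stopping time.

\medskip
Beyond $\delta\to0$, the condition $\delta\log(1/\alpha)\to0$ is used only once, in \eqref{eq:V}. The next lemma shows that the procedure itself requires it. In particular, the threshold $1/3$ for $\beta$ in \eqref{eq:DZ} is sharp.

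\begin{lemma}\label{lm:sharp}
Suppose that $(\alpha_k,\delta_k)\to(0,0)$ and $\limsup_k\delta_k\log(1/\alpha_k)>0$. Then the conclusion of Theorem \ref{th:seq} fails for some bounded $X_1$ and $X_2^0$ with $\sigma^2>0$.
\end{lemma}

\appendix

\section{Proofs}
\label{app:proofs}

Nothing in this appendix is used in the proofs of Theorems \ref{th:known} and \ref{th:seq}.

\begin{proof}[Proof of Lemma \ref{lm:sharp}]
Pass to a subsequence on which $\delta a\ge\ell>0$, and let $q=e^{-\ell/2}$. Take $X_1\equiv q$, and let $X_2^0$ be Bernoulli with mean $q$. If the first $\lceil1/\delta\rceil$ Bernoulli draws all equal $1$, then both sample variances vanish and $N=\lceil1/\delta\rceil$. The selection is then incorrect, since $1-\delta>q$ for large $k$. Thus $PIS\ge q^{1+1/\delta}\ge q\,\alpha^{1/2}$ along the subsequence.
\end{proof}

\begin{proof}[Proof of Remark \ref{rm:tail}]
Let $\xi_2$ be Gaussian, and let $\xi_1$ be centered and bounded above, with $P(\xi_1<-x)\sim x^{-3}$ as $x\to\infty$. Write
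\[
\bar X_2^\delta(\hat n_2)-\bar X_1(\hat n_1)=-\delta-\xi_{1,1}/\hat n_1+R.
\]
The remainder $R$ is centered, is independent of $\xi_{1,1}$, and has variance $O(\delta^2/a)$, so $P(R>-\delta)\to1$. Hence $PIS\ge(1-o(1))P(\xi_1<-2\hat n_1\delta)$. The right side is of order $(\delta/a)^3$, which is $\alpha^{o(1)}$ under \eqref{eq:DZ}.
\end{proof}

\begin{proof}[Proof of Remark \ref{rm:separate}]
Apply Step 1 to system $i$ alone, with $m_i=4\sigma_i^2a/\delta^2$ in place of $m$ and $S_i^2(n)/\sigma_i^2$ in place of $V_n$. This gives a stopping time $T_i\in[n_{i,-},n_{i,+}]$ with $n_{i,\pm}\sim m_i$. It depends only on the samples of system $i$, and it differs from the actual sample size with probability at most $\alpha^2$.

Let $W_i=(-1)^i\sum_{j\le T_i}\xi_{i,j}$ and $t=2\lambda a/\delta$ for fixed $\lambda\ge1$. As in Step 2, Wald's identity gives
\[
\log E[\exp(tW_i/n_{i,\pm})]=(1+o(1))\frac{\sigma_i^2t^2}{2m_i}=\Big(\frac{\lambda^2}{2}+o(1)\Big)a.
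\]
Considering the two signs of $W_i$, we see that
\[
\exp(tW_i/n_{i,+})-1\le\exp(tW_i/T_i)\le\exp(tW_i/n_{i,-})+1.
\]
Hence $E[\exp(tW_i/T_i)]=\alpha^{-\lambda^2/2+o(1)}$. Because the systems are independent,
\[
Z=\frac{2a}{\delta}\big(\bar X_2^\delta(T_2)-\bar X_1(T_1)\big)=\frac{2a}{\delta}\Big(\frac{W_1}{T_1}+\frac{W_2}{T_2}-\delta\Big)
\]
satisfies \eqref{eq:mgf}. Lemma \ref{lm:tail} and the bound $|PIS-P(Z>0)|\le2\alpha^2$ finish the proof.
\end{proof}

\end{document}
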